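\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title[Sharp decay thresholds, fBSDE, infinite horizon]{Sharp decay thresholds for Markov solutions of fractional BSDEs with infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study scalar backward equations on an infinite horizon, driven by a fractional Brownian motion $B$ with Hurst parameter $H>\frac12$, and their solutions of the form $u(t,B_t)$. The driver is monotone in $y$ with constant $\mu$ and Lipschitz in $z$ with constant $K$. We prove that uniqueness in $L^2$ with weight $\exp(2\mu t+\gamma K^2t^{2-2H})$ holds for all such drivers if and only if $\gamma>1/(1+(2H-1)^2)$, and we find the second term of the critical weight. Within this range, solvability for Lipschitz drivers and faster decaying data has the strictly larger threshold $1/(1-(2H-1)^2)$. For the driver $\mu y+Kz$ the uniqueness threshold is $\sin^2\frac{\pi}{4(1-H)}$ when $H<\frac34$, while for $H\ge\frac34$ it is enough that $e^{\mu t}Y_t\to0$ in $L^2$.
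\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the backward equation
\begin{align}\label{eq:bsde}
 dY_t=-g(t,B_t,Y_t,Z_t)\,dt+Z_t\,dB_t,\qquad 0<t<\infty,
\end{align}
where $B$ is a fractional Brownian motion with Hurst parameter $H\in(\frac12,1)$ and the integral is of Wick--It\^o--Skorohod type. The driver is real valued and satisfies, for some $\mu\in\R$ and $K>0$,
\begin{align}\label{eq:driver}
\begin{split}
 (y-y')\big(g(t,x,y,z)-g(t,x,y',z)\big)&\le\mu(y-y')^2,\\
 |g(t,x,y,z)-g(t,x,y,z')|&\le K|z-z'|.
\end{split}
\end{align}
On an infinite horizon, a decay requirement takes the place of the terminal value. We ask how much decay is needed to determine the solution.

Linear fractional backward equations entered control theory as adjoint equations in \cite{BHOS}. Nonlinear equations on a finite horizon were solved by Hu and Peng \cite{HP} and by Maticiuc and Nie \cite{MN}, among functions of a process $\eta_t=\eta_0+b_t+\int_0^t\sigma_s\,dB_s$. Bender \cite{Bender} obtained such solutions from an auxiliary Brownian equation. For general terminal values, even linear equations may have no solution \cite{BV}. The infinite horizon was taken up by Haadem \cite[Theorem 4.1]{Haadem}, who states existence and uniqueness under \eqref{eq:driver} with the weight $e^{\lambda t}$, $\lambda>2\mu+2K^2$. The uniqueness argument there also concerns functions of $\eta_t$. We work in this class with $\sigma$ constant, so that solutions are functions of $(t,B_t)$. We call them Markov solutions.

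For Brownian motion the critical weight is $e^{(2\mu+K^2)t}$, and It\^o's formula for $|Y|^2$ finds it; see \cite{DP} and \cite{Pardoux}. For $H>\frac12$ the appropriate weights are $\exp(2\mu t+\gamma K^2t^{2-2H})$, each of which grows more slowly than $e^{\lambda t}$ for every $\lambda>2\mu$. We show that the Brownian threshold $\gamma=1$ splits into three:
\begin{align}\label{eq:gammas}
 \gamma_0=\sin^2\frac{\pi}{4(1-H)}\quad(H<\tfrac34),\qquad
 \gamma_1=\frac1{1+(2H-1)^2},\qquad
 \gamma_2=\frac1{1-(2H-1)^2}.
\end{align}
For $H=\frac23$, for instance, these are $\frac12$, $\frac9{10}$ and $\frac98$.

Bender's reduction, followed by the usual estimate for $|Y|^2$, gives existence and uniqueness for $\gamma>\gamma_2$. As far as we know, this is the best that earlier methods give. Our main result is that uniqueness holds for all drivers satisfying \eqref{eq:driver} exactly when $\gamma>\gamma_1$. More precisely, consider the weight
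\begin{align}\label{eq:c1}
 \exp\Big(2\mu t+K^2t^{2-2H}\Big(\gamma_1+\frac{c}{\log^2t}\Big)\Big),
 \qquad\text{and put}\quad c_1=\frac{2H(2H-1)^2}{1-H}\,\gamma_1^3 .
\end{align}
Uniqueness and comparison hold if $c>c_1$ (Theorem \ref{thm:unique}). If $c<c_1$, they fail for a linear driver with bounded coefficients (Theorem \ref{thm:nonunique}). Existence cannot be improved in the same way: for $\gamma_1<\gamma<\gamma_2$ there are linear equations whose data decay faster than the weight requires and which have no solution in the weighted class (Theorem \ref{thm:exist}).

The treatment of linear equations in \cite[Section 4.2]{Haadem} uses a Girsanov transformation on $[0,\infty)$, which is unavailable when the coefficient of $z$ is a nonzero constant. For the driver $\mu y+Kz$ we find a transition at $H=\frac34$ (Theorem \ref{thm:linear}). Below $\frac34$ the threshold for uniqueness of Markov solutions is $\gamma_0$. From $\frac34$ on, the condition $e^{\mu t}Y_t\to0$ in $L^2$ is sufficient.

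Several ingredients are borrowed. Lemma \ref{lem:transfer} is a version of the reduction in \cite{Bender}. The use of Tanaka's formula and Girsanov's theorem for scalar equations on an infinite horizon follows Briand and Hu \cite{BH}. We combine it with Doob's $h$-transform, F\"ollmer's relation between entropy and drift \cite{Follmer}, and Hardy's inequality. The linear case rests on the Bargmann transform \cite{Bargmann}. Background on fractional calculus can be found in \cite{BHOZ} and \cite{Nualart}, and on entire functions in \cite{Levin}. We do not treat nonconstant $\sigma$, and we leave open the borderline values $c=c_1$ and $\gamma=\gamma_0$.

\section{Preliminaries}

Throughout, $\frac12<H<1$ and
\[
 \rho=2-2H\in(0,1),\qquad \kappa=H\rho,\qquad V(t)=t^{2H}.
\]
In this notation
\[
 \gamma_1=\frac1{2(1-\kappa)},\qquad \gamma_2=\frac1{2\kappa},\qquad
 c_1=\frac{\kappa(1-\rho)^2}{2\rho^2(1-\kappa)^3},\qquad
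 \frac1{V'(t)}=\frac{t^{\rho-1}}{2H}=\gamma_2\,\frac{d}{dt}t^\rho .
\]
The letter $C$ denotes finite constants that may change from line to line.

Let $\mathcal H$ be the completion of the step functions on $[0,\infty)$ under
\[
 \langle f,h\rangle_H=H(2H-1)\int_0^\infty\!\!\int_0^\infty f(s)h(r)|s-r|^{2H-2}\,ds\,dr .
\]
Each $L^2[0,T]$ embeds continuously in $\mathcal H$. The embedding is injective, because $\langle f,f\rangle_H$ is a positive multiple of $\int|\hat f(\xi)|^2|\xi|^{1-2H}d\xi$. For a step function $h$, put
\[
 \mathcal E(h)=\exp\Big(\int_0^\infty h\,dB-\tfrac12\langle h,h\rangle_H\Big),\qquad
 x^h_r=\langle\one_{[0,r]},h\rangle_H .
\]
Under the measure $\mathcal E(h)\,dP$, the process $B-x^h$ is a fractional Brownian motion.

As in \cite{MN}, the stochastic integral is the divergence operator. We use the following characterization; see \cite[Example 2.4(i)]{BV}. A process with $E\int_s^tZ_r^2dr<\infty$ is integrable on $[s,t]$, with integral $\xi\in L^2$, if and only if
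\begin{align}\label{eq:S}
 E[\xi\,\mathcal E(h)]=\int_s^tE[Z_r\mathcal E(h)]\,\dot x^h_r\,dr\qquad\text{for all step functions }h .
\end{align}

\begin{definition}[Markov solution]
Let $g:(0,\infty)\times\R^3\to\R$ be Borel. A Markov solution of \eqref{eq:bsde} is a pair $Y_t=u(t,B_t)$, $Z_t=v(t,B_t)$, with $u$ and $v$ Borel, such that for all $0<s<t<\infty$
\[
 EY_t^2+E\int_s^t\big(Z_r^2+g(r,B_r,Y_r,Z_r)^2\big)dr<\infty,
\]
$Z$ is integrable on $[s,t]$, and almost surely
\[
 Y_t-Y_s=-\int_s^tg(r,B_r,Y_r,Z_r)\,dr+\int_s^tZ_r\,dB_r .
\]
\end{definition}

\begin{definition}[The classes $\W(\gamma,c)$]
For $\gamma>0$ and $c\in\R$ let
\[
 \Lambda_{\gamma,c}(t)=K^2t^\rho\Big(\gamma+\frac c{\log^2t}\Big),\qquad t\ge2 .
\]
We write $Y\in\W(\gamma,c)$ if $\int_2^\infty e^{2\mu t+\Lambda_{\gamma,c}(t)}EY_t^2\,dt<\infty$, and we put $\W(\gamma)=\W(\gamma,0)$.
\end{definition}

The function $\Lambda_{\gamma,c}$ increases for large $t$, and $\W(\gamma',c')\subset\W(\gamma,c)$ whenever $\gamma'>\gamma$. The pair $e^{\mu t}(Y_t,Z_t)$ solves \eqref{eq:bsde} with the driver $e^{\mu t}g(t,x,e^{-\mu t}y,e^{-\mu t}z)-\mu y$, which satisfies \eqref{eq:driver} with constants $0$ and $K$. \emph{We therefore take $\mu=0$ in all proofs.}

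\section{The fractional integral of Markov integrands}

Let $W$ be a Brownian motion with augmented filtration $(\G_t)$, and let
\[
 X_t=\int_0^t\sqrt{V'(r)}\,dW_r,\qquad \|F\|_t^2=E F(X_t)^2 .
\]
For each fixed $t$, the variables $X_t$ and $B_t$ have the same law. For a Borel function $F(r,x)$ with $\|F(r,\cdot)\|_r<\infty$, put
\[
 \widetilde F(r,x)=EF(r,X_r+x)=E\Big[F(r,X_r)\exp\Big(\frac{xX_r}{V(r)}-\frac{x^2}{2V(r)}\Big)\Big].
\]

\subsection{Reduction to Brownian motion}

Since we need the reduction in both directions, and for functions that are only measurable, we include a proof.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $0<s<t$. Let $u,v,G$ be Borel functions such that $\|u(s,\cdot)\|_s$, $\|u(t,\cdot)\|_t$ and $\int_s^t(\|v(r,\cdot)\|_r^2+\|G(r,\cdot)\|_r^2)\,dr$ are finite. The following are equivalent.
\begin{enumerate}
\item[(a)] $u(t,B_t)-u(s,B_s)=-\int_s^tG(r,B_r)\,dr+\int_s^tv(r,B_r)\,dB_r$, the existence of the last integral being part of the assertion.
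\item[(b)] $u(t,X_t)-u(s,X_s)=-\int_s^tG(r,X_r)\,dr+\int_s^tv(r,X_r)\,dX_r$.
\item[(c)] For every path $x$ in the Sobolev space $W^{1,2}[s,t]$,
\begin{align}\label{eq:paths}
 \widetilde u(t,x_t)-\widetilde u(s,x_s)=-\int_s^t\widetilde G(r,x_r)\,dr+\int_s^t\widetilde v(r,x_r)\,\dot x_r\,dr .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:S}, statement (a) is equivalent to \eqref{eq:paths} for the paths $x^h$. These form a dense subspace of $W^{1,2}[s,t]$. Indeed, let $a\in\R$ and $f\in L^2[s,t]$ satisfy $ax_s^h+\int_s^tf\dot x^h\,dr=0$ for all $h$. Then $a\one_{[0,s]}+f\one_{[s,t]}$ is zero in $\mathcal H$, so $a=0$ and $f=0$.

For $r\in[s,t]$ and $x$ in a bounded set, the Cauchy--Schwarz inequality gives $|\widetilde F(r,x)|+|\partial_x\widetilde F(r,x)|\le C\|F(r,\cdot)\|_r$. Both sides of \eqref{eq:paths} are therefore continuous on $W^{1,2}[s,t]$, and (a) is equivalent to (c).

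Next test (b) against the total family $\exp(\int k\,dW-\frac12\int k^2dr)$, $k\in L^2[0,t]$. This gives \eqref{eq:paths} for the paths $x_r=\int_0^r\sqrt{V'}k$, whose restrictions to $[s,t]$ fill $W^{1,2}[s,t]$. So (b) is equivalent to (c).
\end{proof}

Our statements about $Y$ and $Z$ involve only their laws at fixed times. In the proofs we thus replace $B$ by $X$ and keep the letters $Y,Z$. The process $Y$ then has a continuous version, with $E\sup_{[s,T]}Y^2<\infty$ for $0<s<T$.

\subsection{Bounded drifts}

Let $\beta$ be progressively measurable with $|\beta|\le K$. On an interval $[s,T]$, let $Q$ be the Girsanov measure which agrees with $P$ on $\G_s$ and under which $dX=\beta\,dt+\sqrt{V'}\,dW^Q$, with $W^Q$ a Brownian motion. Its density has moments of all orders, and the density over $[t,r]$ has conditional second moment at most $\exp\int_t^rK^2/V'$. Hence, for $s\le t<r\le T$ and $\G_r$-measurable $\xi\in L^2(P)$,
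\begin{align}\label{eq:girsanov}
 E^Q[\xi\,|\,\G_t]^2\le e^{\gamma_2K^2(r^\rho-t^\rho)}E[\xi^2\,|\,\G_t].
\end{align}
Moreover, if $E\int_s^T\zeta^2dt<\infty$, then $E^Q(\int_s^T\zeta^2dt)^{1/2}<\infty$, so $\int\zeta\,(dX-\beta\,dt)$ is a $Q$-martingale.

For the constant drift $\beta=K$ we write
\[
 \mathcal L=\partial_t+\tfrac12V'(t)\partial_x^2+K\partial_x,\qquad
 T_{t,r}F(x)=EF\big(x+K(r-t)+X_r-X_t\big).
\]
Since $r^\rho-t^\rho\le(r-t)^\rho$, inequality \eqref{eq:girsanov} gives
\begin{align}\label{eq:T}
 \|T_{t,r}F\|_t^2\le e^{\gamma_2K^2(r-t)^\rho}\|F\|_r^2 .
\end{align}

\section{General fractional backward equations}

\subsection{Uniqueness}

Informally, the constant $\gamma_1$ arises as follows. If a solution is carried along the line $x=yt$, with $y>K$, its square must grow like $\exp((y-K)^2t^\rho/(2\kappa))$ on that line. The Gaussian density on the line is about $\exp(-y^2t^\rho/2)$, and
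\[
 \max_y\Big(\frac{y^2}2-\frac{(y-K)^2}{2\kappa}\Big)=\gamma_1K^2 .
\]
The proof finds one random path that carries the solution at all times, and then averages over many time scales.

\begin{theorem}[Comparison and uniqueness]\label{thm:unique}
Let $c>c_1$. Let $g$ satisfy \eqref{eq:driver}, let $g\le g'$, and let $(Y,Z)$ and $(Y',Z')$ be Markov solutions with drivers $g$ and $g'$. If $(Y-Y')^+\in\W(\gamma_1,c)$, then $Y_t\le Y'_t$ almost surely for every $t>0$.

In particular, under \eqref{eq:driver} there is at most one Markov solution with $Y\in\W(\gamma_1,c)$, and at most one with $Y\in\W(\gamma)$ if $\gamma>\gamma_1$.
\end{theorem}

\begin{proof}
The last assertion follows from the first, since $Y$ determines $Z$ almost everywhere in the Brownian equation. Write $\Lambda=\Lambda_{\gamma_1,c}$ and $M=(Y-Y')^+$.

\smallskip
\textit{Step 1: a pointwise bound.}
Put $\zeta=\one_{\{Y>Y'\}}(Z-Z')$ and $\beta=K\operatorname{sgn}\zeta$. On $\{Y>Y'\}$ we have
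\[
 g(t,X_t,Y_t,Z_t)-g'(t,X_t,Y'_t,Z'_t)\le K|Z_t-Z'_t|=\beta_t\zeta_t .
\]
By Tanaka's formula,
\begin{align}\label{eq:tanaka}
 dM=dA+\zeta\,(dX-\beta\,dt),
\end{align}
with $A$ continuous and nondecreasing. So $M$ is a $Q$-submartingale, and \eqref{eq:girsanov} gives
\begin{align}\label{eq:sub}
 M_t^2\le e^{\gamma_2K^2(r-t)^\rho}E[M_r^2\,|\,\G_t],\qquad 0<t<r .
\end{align}
The ratio of the $N(x,V(r)-V(t))$ density to the $N(0,V(r))$ density has maximum $(V(r)/(V(r)-V(t)))^{1/2}\exp(x^2/(2V(t)))$. Since $M_r$ is a function of $X_r$,
\[
 E[M_r^2\,|\,\G_t]\le\Big(\frac{V(r)}{V(r)-V(t)}\Big)^{1/2}\exp\Big(\frac{X_t^2}{2V(t)}\Big)EM_r^2 .
\]
Choose $t_0\ge2$ such that $\Lambda$ increases on $[t_0,\infty)$. By hypothesis, for each $t\ge t_0$ there is $r\in[t+1,t+2]$ with $EM_r^2\le Ce^{-\Lambda(t)}$. Therefore
\begin{align}\label{eq:pointwise}
 M_t^2\le C\sqrt t\,\exp\Big(\frac{X_t^2}{2V(t)}-\Lambda(t)\Big)\quad\text{a.s.},\qquad t\ge t_0 .
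\end{align}

Suppose that $P(M_s>0)>0$ for some $s>0$. By \eqref{eq:sub} the same holds at all later times, so we may fix such an $s\ge t_0$. Fix also $L$ such that $D=\{M_s\ge1/L,\ |X_s|\le L\}$ has positive probability. We shall deduce that $c\le c_1$.

\smallskip
\textit{Step 2: an entropy inequality.}
Let $T>s$ and $\varepsilon=e^{-\Lambda(T)/2}$. The constants below do not depend on $T$. On $[s,T]$ put $\nu=V'\zeta/(M+\varepsilon)$ and
\[
 N_t=\frac{\one_D}{P(D)}\exp\Big(\int_s^t\frac{\nu}{\sqrt{V'}}\,dW^Q-\frac12\int_s^t\frac{\nu^2}{V'}\,dr\Big).
\]
By \eqref{eq:tanaka} and It\^o's formula for $\log(M+\varepsilon)$, the exponential is at most $(M_t+\varepsilon)/(M_s+\varepsilon)$. Thus
\begin{align}\label{eq:N}
 N_t\le \frac{L}{P(D)}\,(M_t+\varepsilon).
\end{align}
H\"older's inequality gives $\sup_{[s,T]}M\in L^{3/2}(Q)$. Hence $N$ is a $Q$-martingale and $N\log N$ is a $Q$-submartingale. Under the probability measure $dR=N_T\,dQ$,
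\[
 dX=(\beta+\nu)\,dt+\sqrt{V'}\,dW^R,\qquad |X_s|\le L,
\]
where $W^R$ is a Brownian motion. Let $\tau_j$ be the first time at which $\int_s^\cdot\nu^2/V'$ reaches $j$. Since $\log N_s\ge0$ $R$-almost surely,
\[
 \frac12E^R\int_s^{t\wedge\tau_j}\frac{\nu^2}{V'}\,dr
 \le E^Q[N_{t\wedge\tau_j}\log N_{t\wedge\tau_j}]
 \le E^Q[N_t\log N_t]=E^R\log N_t<\infty .
\]
Let $j\to\infty$ and put $n(r)=(E^R\nu_r^2)^{1/2}$, so that $n\in L^2[s,T]$. From \eqref{eq:pointwise}, \eqref{eq:N} and $\varepsilon^2\le e^{-\Lambda(t)}$ we get
\[
 \int_s^t\frac{n^2}{V'}\,dr\le C+\frac12\log t+\frac{E^RX_t^2}{2V(t)}-\Lambda(t).
\]
For $0<\delta\le1$, the equation for $X$ under $R$ gives
\[
 E^RX_t^2\le(1+\delta)\,t\int_s^t(K+n)^2dr+(1+\delta^{-1})(L^2+V(t)).
\]
We conclude that, for all $t\in[s,T]$,
\begin{align}\label{eq:key}
 \Lambda(t)\le\frac{1+\delta}2\,t^{\rho-1}\int_s^t(K+n)^2dr-\frac1{2H}\int_s^tn^2r^{\rho-1}dr+C(\delta^{-1}+\log t).
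\end{align}
The same function $n$ serves for every $t\in[s,T]$.

\smallskip
\textit{Step 3: averaging over $t$.}
Fix a real function $\varphi\in C_c^\infty(1,\infty)$. For large $S$ put $f(\tau)=\varphi(\tau/S)^2$ and $\delta=S^{-3}$, and choose $T$ so that $f$ is supported in $(\log s,\log T)$. For $a>0$ let
\[
 f_a(\tau)=a\int_0^\infty e^{-a\xi}f(\tau+\xi)\,d\xi,\qquad\tau\in\R .
\]
Then
\[
 \int_\R f_a\,d\tau=\int_\R f\,d\tau=O(S),\qquad
 \int_r^\infty f(\log t)\,t^{-1-a}\,dt=\frac{r^{-a}}a\,f_a(\log r).
\]
Multiply \eqref{eq:key} by $f(\log t)\,t^{-1-\rho}$ and integrate. The last term contributes $O(S^3e^{-\rho S})$. Fubini's theorem gives, with $n$ evaluated at $e^\tau$,
\[
 K^2\int\Big(\gamma_1+\frac c{\tau^2}\Big)f\,d\tau
 \le\frac12\int_{\log s}^{\log T}\Big((1+\delta)(K+n)^2f_1-\frac{n^2}\kappa f_\rho\Big)d\tau+O(S^{-2}).
\]
Put $b=f_1/f_\rho$, with $b=1$ where both functions vanish. Then $0\le b\le1/\rho$, so $\kappa b\le H<1$. For $0\le p<1/\kappa$,
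\[
 \max_{n\in\R}\Big(p(K+n)^2-\frac{n^2}\kappa\Big)=\frac{K^2p}{1-\kappa p}\ge0 .
\]
We use this with $p=(1+\delta)b$. Replacing $p$ by $b$ on the right changes it by $O(\delta)$, uniformly in $\tau$. Hence
\[
 \int\Big(\gamma_1+\frac c{\tau^2}\Big)f\,d\tau\le\frac12\int_\R\frac{b}{1-\kappa b}\,f_\rho\,d\tau+O(S^{-2}).
\]
Now
\[
 \frac b{1-\kappa b}=\frac1{1-\kappa}+\frac{b-1}{(1-\kappa)^2}+\frac{\kappa(b-1)^2}{(1-\kappa)^2(1-\kappa b)} .
\]
The first term cancels $\gamma_1\int f$. The second integrates to zero against $f_\rho$, because $\int f_1=\int f_\rho$. We are left with
\begin{align}\label{eq:I}
 \frac cS\int\frac{\varphi(y)^2}{y^2}\,dy\le\frac{\kappa}{2(1-\kappa)^2}\,I_S+O(S^{-2}),
 \qquad I_S=\int_\R\frac{(b-1)^2f_\rho}{1-\kappa b}\,d\tau .
\end{align}

\smallskip
\textit{Step 4: Hardy's inequality.}
Let $k(\xi)=e^{-\rho\xi}-e^{-\xi}\ge0$, whose integral over $(0,\infty)$ is $1/\rho-1$. Integration by parts gives $f_\rho(\tau)-f_1(\tau)=\int_0^\infty k(\xi)f'(\tau+\xi)\,d\xi$. By the Cauchy--Schwarz inequality,
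\[
 (f_\rho-f_1)^2\le\Big(\frac{f_\rho}\rho-f_1\Big)\frac4{S^2}\int_0^\infty k(\xi)\,\varphi'\Big(\frac{\tau+\xi}S\Big)^2d\xi .
\]
Substituting $\tau=Sy-\xi$, we obtain
\[
 S\,I_S\le4\int_\R\int_0^\infty\varphi'(y)^2\,k(\xi)\,\frac{1/\rho-b(Sy-\xi)}{1-\kappa b(Sy-\xi)}\,d\xi\,dy .
\]
The fraction is bounded uniformly in $S$. As $S\to\infty$ we have $f_a(Sy-\xi)\to\varphi(y)^2$, so $b(Sy-\xi)\to1$ wherever $\varphi(y)\neq0$. Also $\varphi'=0$ almost everywhere on $\{\varphi=0\}$. By dominated convergence,
\[
 \limsup_{S\to\infty}S\,I_S\le\frac{4(1/\rho-1)^2}{1-\kappa}\int\varphi'(y)^2dy .
\]
Together with \eqref{eq:I}, this yields
\[
 c\int\frac{\varphi(y)^2}{y^2}\,dy\le4c_1\int\varphi'(y)^2dy .
\]
By dilation the inequality holds for all $\varphi\in C_c^\infty(0,\infty)$. The best constant in Hardy's inequality $\int\varphi^2/y^2\le4\int\varphi'^2$ is $4$. Hence $c\le c_1$, a contradiction.
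\end{proof}

\subsection{Nonuniqueness}

\begin{theorem}[Sharpness of both terms]\label{thm:nonunique}
Let $c<c_1$ and $\varepsilon>0$. There is a continuous function $a:(0,\infty)\times\R\to[0,\varepsilon]$ such that, for the driver
\[
 g(t,x,y,z)=(\mu-a(t,x))\,y+Kz,
\]
equation \eqref{eq:bsde} has a Markov solution with $Y>0$ and $Y\in\W(\gamma_1,c)$, besides the zero solution. It satisfies $e^{\mu t}Y_t\to0$ in $L^2$. In particular, since $c_1>0$, uniqueness under \eqref{eq:driver} fails in $\W(\gamma)$ for every $\gamma\le\gamma_1$.
\end{theorem}

\begin{proof}
Fix $c'\in(c,c_1)$ and write $\Lambda=\Lambda_{\gamma_1,c'}$. It suffices to find a positive solution with $EY_t^2\le Ce^{-\Lambda(t)}$ for $t\ge2$.

\smallskip
\textit{Step 1: the path.}
For $t\ge2$ put
\[
 y_0=\frac K{1-\kappa},\qquad y_1=\frac{\kappa(1-\rho)}{\rho(1-\kappa)}\,y_0,\qquad
 m(t)=t\Big(y_0-\frac{y_1}{\log t}\Big),
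\]
and
\[
 \nu(t)=m'(t)-K=\kappa y_0-\frac{y_1}{\log t}+\frac{y_1}{\log^2t},\qquad
 J(t)=\frac{m(t)^2}{2V(t)}-\int_2^t\frac{\nu^2}{V'}\,dr .
\]
When we differentiate $J$, the terms of order $1/\log t$ cancel, and
\[
 J'(t)=\rho t^{\rho-1}\Big[\frac{1-\kappa}2\,y_0^2+\frac1{\log^2t}\Big(\frac{1-\rho}\rho\,y_0y_1-\frac{1-\kappa}{2\kappa}\,y_1^2\Big)+O(\log^{-3}t)\Big].
\]
The first term in the bracket is $\gamma_1K^2$, and the coefficient of $\log^{-2}t$ is $c_1K^2$. Therefore
\begin{align}\label{eq:J}
 J(t)=\Lambda_{\gamma_1,c_1}(t)+O(t^\rho\log^{-3}t).
\end{align}

\smallskip
\textit{Step 2: a subsolution concentrated near the path.}
Let $\theta=\nu/V'$ and $\ell(t)=t^{3\rho/2-2}$. With $\xi=x-m(t)$, put
\[
 w(t,x)=\exp\Big(\psi(t)+\theta(t)\xi-\tfrac12\ell(t)\xi^2\Big),\qquad t\ge2 .
\]
A direct computation gives
\[
 \frac{\mathcal Lw}w=\psi'-\frac{\nu^2}{2V'}-\frac{V'\ell}2+\theta'\xi+\frac12(V'\ell^2-\ell')\xi^2 .
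\]
Since $\ell'<0$, we have $\mathcal Lw\ge0$ if we define $\psi$ by
\[
 \psi'=\frac{\nu^2}{2V'}+\frac{V'\ell}2+\frac{\theta'^2}{2V'\ell^2},\qquad\psi(2)=0 .
\]
Here $V'\ell=2Ht^{\rho/2-1}$. The last term is $O(1/t)$, because $\theta'=O(t^{\rho-2})$. Thus $2\psi(t)=\int_2^t\nu^2/V'\,dr+O(t^{\rho/2})$. Next,
\begin{align*}
 \|w(t,\cdot)\|_t^2
 &=e^{2\psi-m^2/(2V)}\int_\R e^{(2\theta-m/V)\xi-\ell\xi^2}\,\frac{e^{-\xi^2/(2V)}}{\sqrt{2\pi V}}\,d\xi\\
 &\le\exp\Big(2\psi-\frac{m^2}{2V}+\frac{(2\theta-m/V)^2}{4\ell}\Big)
 =\exp\big(-J(t)+O(t^{\rho/2})\big),
\end{align*}
since $\theta$ and $m/V$ are $O(t^{\rho-1})$. By \eqref{eq:J},
\begin{align}\label{eq:wnorm}
 \|w(t,\cdot)\|_t^2\le Ce^{-\Lambda(t)},\qquad t\ge2 .
\end{align}
For $0<t<2$ define $w(t,\cdot)=T_{t,2}w(2,\cdot)$. Then $w$ is positive and continuous. The function $w$ and each of its $x$-derivatives is bounded by $Ce^{Ct^\rho}$. It\^o's formula gives $w(t,\cdot)\le T_{t,r}w(r,\cdot)$ for all $0<t<r$.

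\smallskip
\textit{Step 3: a bounded potential.}
Put
\[
 u(t,\cdot)=\varepsilon\int_t^\infty e^{-\varepsilon(r-t)}\,T_{t,r}w(r,\cdot)\,dr\ \ge\ w(t,\cdot).
\]
Since $\rho<1$, the integral converges and may be differentiated. So $u\in C^{1,2}$, the functions $u$ and $\partial_xu$ are bounded on bounded time intervals, and
\[
 \mathcal Lu=\varepsilon(u-w)=au,\qquad a:=\varepsilon(1-w/u)\in[0,\varepsilon].
\]
By It\^o's formula and Lemma \ref{lem:transfer}, the pair $(u,\partial_xu)$ gives a Markov solution with driver $-ay+Kz$. For large $t$, \eqref{eq:T}, \eqref{eq:wnorm} and the monotonicity of $\Lambda$ yield
\[
 \|u(t,\cdot)\|_t\le Ce^{-\Lambda(t)/2}\int_0^\infty e^{-\varepsilon r+\gamma_2K^2r^\rho/2}\,dr .
\]
The last integral is finite, which completes the proof.
\end{proof}

\subsection{Existence}

Part (a) of the next theorem is the standard energy argument, as in \cite{DP} and \cite{Pardoux}, with the weight adapted to $V$. Part (b) shows that its constant is optimal, although uniqueness holds in a larger range.

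\begin{theorem}[The threshold for existence]\label{thm:exist}
Write $e_\gamma(t)=\exp(2\mu t+\gamma K^2t^\rho)$.
\begin{enumerate}
\item[(a)] Let $\gamma>\gamma_2$. Let $g$ satisfy \eqref{eq:driver} and be uniformly Lipschitz in $y$, and suppose that
\[
 I=\int_0^\infty t^{2H-1}e_\gamma(t)\,Eg(t,B_t,0,0)^2\,dt<\infty .
\]
Then \eqref{eq:bsde} has a Markov solution with
\[
 \sup_{t>0}e_\gamma(t)EY_t^2+\int_0^\infty e_\gamma(t)\big(t^{1-2H}EY_t^2+t^{2H-1}EZ_t^2\big)dt\le C(H,K,\gamma)\,I .
\]
It is the only Markov solution in $\W(\gamma_1,c)$, for any $c>c_1$.
\item[(b)] Let $\gamma_1<\gamma<\gamma_2$. There are $\gamma'>\gamma$ and a smooth positive function $f$ on $(0,\infty)\times\R$, with $Ef(t,B_t)^2=1/e_{\gamma'}(t)$, such that for the driver $\mu y+Kz+f(t,x)$ there is no Markov solution in $\W(\gamma)$.
\end{enumerate}
\end{theorem}

By (a), an example as in (b) cannot exist for $\gamma\ge\gamma_2$.

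\begin{proof}
\textit{Proof of existence.}
For $n\ge0$ let $g_n=g-\one_{\{t>n\}}g(t,x,0,0)$. On each interval $[s,n]$ with $s>0$, the Brownian equation has a Lipschitz driver. It therefore has a unique square integrable solution $(Y^n,Z^n)$ with $Y_n^n=0$ \cite{PP}. The Picard iterates are Borel functions of $(t,X_t)$, and hence so is the solution \cite[Section 4.1]{EPQ}. These solutions are consistent in $s$. Extended by zero for $t>n$, they solve the equation with driver $g_n$ on $(0,\infty)$. For $n=0$ we take the zero solution.

Let $(\bar Y,\bar Z)=(Y^j-Y^n,Z^j-Z^n)$ with $j>n$, and put $h_t=\one_{(n,j]}(t)g(t,X_t,0,0)$. It\^o's formula gives
\[
 e_\gamma(t)E\bar Y_t^2+E\int_t^\infty e_\gamma\Big(\frac{\gamma K^2}{\gamma_2V'}\bar Y^2-2K|\bar Y||\bar Z|+V'\bar Z^2\Big)dr
 \le2E\int_t^\infty e_\gamma|\bar Y||h|\,dr .
\]
Since $\gamma>\gamma_2$, the quadratic form is at least $2\delta(\bar Y^2/V'+V'\bar Z^2)$ for some $\delta>0$. Also $2|\bar Y||h|\le\delta\bar Y^2/V'+\delta^{-1}V'h^2$. This gives the asserted estimate for $(\bar Y,\bar Z)$, with the integral $I$ restricted to $(n,j]$. The sequence is therefore Cauchy. Its limit is a Markov solution and satisfies the estimate, as we see by taking $n=0$. Uniqueness follows from Theorem \ref{thm:unique}.

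\smallskip
\textit{Proof of nonexistence.}
As $q\downarrow1$,
\[
 \frac{(q-1)^2}{(q^{2H}-1)(q^\rho-1)}\longrightarrow\frac1{2H\rho}=\gamma_2>\gamma .
\]
We can thus choose $q>1$ and $\gamma'>\gamma$ such that
\begin{align}\label{eq:q}
 \frac{(q-1)^2}{q^{2H}-1}-\gamma'q^\rho>-\gamma .
\end{align}
Put
\[
 \theta_r=\frac{K(r-r/q)}{V(r)-V(r/q)},\qquad
 f(r,x)=\exp\Big(\theta_rx-\theta_r^2V(r)-\tfrac12\gamma'K^2r^\rho\Big).
\]
Then $\theta_r$ is a multiple of $r^{\rho-1}$, and $\|f(r,\cdot)\|_r^2=e^{-\gamma'K^2r^\rho}$.

Suppose that $Y_t=u(t,X_t)$ is a solution in $\W(\gamma)$. Comparison with the zero solution for the driver $Kz$ gives $Y\ge0$, by Theorem \ref{thm:unique}. Taking conditional expectations under the measure with drift $K$, we get
\[
 u(t,\cdot)\ge\int_{qt}^{qt+1}F_r\,dr\quad\text{a.e.},\qquad F_r=T_{t,r}f(r,\cdot).
\]
Each $F_r$ is a positive multiple of $e^{\theta_rx}$, and
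\begin{align*}
 \log\|F_r\|_t^2&=2\theta_rK(r-t)-\theta_r^2\big(V(r)-V(t)\big)-\gamma'K^2r^\rho,\\
 E[F_r(X_t)F_{r'}(X_t)]&=\|F_r\|_t\|F_{r'}\|_t\,e^{-(\theta_r-\theta_{r'})^2V(t)/2}.
\end{align*}
The first expression is homogeneous of degree $\rho<1$ in $(t,r)$. Uniformly for $r\in[qt,qt+1]$, it therefore equals $K^2t^\rho$ times the left side of \eqref{eq:q}, plus $o(1)$. For $r,r'$ in this interval we also have $(\theta_r-\theta_{r'})^2V(t)=O(t^{-2H})$. It follows that $EY_t^2\ge e^{-\gamma K^2t^\rho}$ for all large $t$, which contradicts $Y\in\W(\gamma)$.
\end{proof}

\section{Linear equations with constant coefficients}

We turn to the equation
\begin{align}\label{eq:linear}
 dY_t=-(\mu Y_t+KZ_t)\,dt+Z_t\,dB_t .
\end{align}
The sign of $K$ is immaterial, since $B$ may be replaced by $-B$. If $H<\frac34$, that is, if $\rho>\frac12$, we put
\[
 \varphi_0=\frac\pi{2\rho}\in\Big(\frac\pi2,\pi\Big),\qquad\text{so that}\quad\gamma_0=\sin^2\varphi_0 .
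\]
For $\zeta=re^{i\varphi}$ with $|\varphi|\le\pi$ we write $\re\zeta^\rho=r^\rho\cos\rho\varphi$. This function is continuous on $\C$.

\begin{lemma}\label{lem:plane}
If $\frac12<\rho<1$, there is $b>0$ such that
\[
 \Psi(\zeta):=|\zeta+1|^2-b\re\zeta^\rho\ge\gamma_0\qquad\text{for all }\zeta\in\C .
\]
\end{lemma}

\begin{proof}
Put $\alpha=1-\rho$ and
\[
 p(\varphi)=\frac{\sin\varphi}{\sin\rho\varphi}\Big(\frac{\sin\alpha\varphi}{\sin\rho\varphi}\Big)^{\alpha},\qquad0<\varphi<\pi .
\]
For $|x|<\pi$ we have $\log(\sin x/x)=-\sum_{n\ge1}d_nx^{2n}$ with all $d_n>0$. Hence
\[
 \log p(\varphi)=\log p(0+)-\sum_{n\ge1}d_n\big(1+\alpha^{2n+1}-(1+\alpha)\rho^{2n}\big)\varphi^{2n},
\]
where $p(0+)=\rho^{-1}(\alpha/\rho)^\alpha$. Since $(1+\alpha)\rho<1$, the function $p$ is strictly decreasing. Let $b=2p(\varphi_0)/\rho$.

The function $\Psi=r^2+2r\cos\varphi+1-br^\rho\cos\rho\varphi$ attains its minimum at some $\zeta=re^{i\varphi}$ with $0\le\varphi\le\pi$. We have $r>0$, because $\Psi<\Psi(0)$ at small positive real points. We have $\varphi<\pi$, because the left derivative in $\varphi$ at $\pi$ is $b\rho r^\rho\sin\rho\pi>0$. So $\zeta$ is a critical point, which means that
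\begin{align}\label{eq:critical}
 \zeta+1=p(\varphi_0)\,r^{-\alpha}e^{i\alpha\varphi}.
\end{align}
If $\varphi=0$, then $0\le\partial_\varphi^2\Psi=2r(\rho(r+1)-1)$, so $r\ge\alpha/\rho$. But then $p(\varphi_0)=(r+1)r^\alpha\ge p(0+)$, which is false. Thus $0<\varphi<\pi$. Taking imaginary parts in \eqref{eq:critical}, before and after multiplication by $e^{-i\alpha\varphi}$, we find
\[
 r=\frac{\sin\alpha\varphi}{\sin\rho\varphi},\qquad|\zeta+1|=\frac{\sin\varphi}{\sin\rho\varphi}.
\]
Hence $p(\varphi)=|\zeta+1|r^\alpha=p(\varphi_0)$, and so $\varphi=\varphi_0$. At this point $\re\zeta^\rho=0$ and $|\zeta+1|^2=\gamma_0$.
\end{proof}

\begin{theorem}[Transition at $H=3/4$]\label{thm:linear}
Consider Markov solutions of \eqref{eq:linear}.
\begin{enumerate}
\item[(a)] Let $H\ge\frac34$. If $\sup_{t\ge1}e^{2\mu t}EY_t^2<\infty$, then $e^{\mu t}Y_t$ is a deterministic constant. In particular, $e^{\mu t}Y_t\to0$ in $L^2$ implies $Y=0$.
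\item[(b)] Let $H<\frac34$. If $\gamma>\gamma_0$, the only solution in $\W(\gamma)$ is zero. If $0<\gamma<\gamma_0$, there is a nonzero solution in $\W(\gamma)$ with $e^{\mu t}Y_t\to0$ in $L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The entire function of a solution.}
Apply \eqref{eq:paths} with $G=Kv$ and $x_r=z+Kr$. It shows that $U(z)=\widetilde u(t,z+Kt)$ does not depend on $t$. Expand $u(t,\cdot)$ in the monic Hermite polynomials of variance $V(t)$, with coefficients $a_n$. Then $\widetilde u(t,z)=\sum a_nz^n$ and $EY_t^2=\sum n!\,V(t)^na_n^2$. So $U$ is entire, and it determines $Y$. The Cauchy--Schwarz inequality and integration in polar coordinates give, respectively,
\begin{align}
 |U(Kt\zeta)|^2&\le EY_t^2\;e^{K^2t^\rho|\zeta+1|^2},\qquad\zeta\in\C,\label{eq:Ubound}\\
 EY_t^2&=\frac{K^2t^\rho}\pi\int_\C|U(Kt\zeta)|^2e^{-K^2t^\rho|\zeta+1|^2}\,d^2\zeta,\label{eq:Unorm}
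\end{align}
where $d^2\zeta$ is area measure.

Conversely, let $U$ be entire of order less than $1$ and real on $\R$. Then $u(t,x)=EU(x-Kt+iX_t)$ is real and smooth, and $\mathcal Lu=0$. The functions $u$ and $\partial_xu$ grow at most exponentially in $x$, locally uniformly in $t$. So $(u,\partial_xu)$ gives a Markov solution. By the mean value property, $\widetilde u(t,z+Kt)=U(z)$.

\smallskip
\textit{Proof of (a).}
Put $F(z)=U(-z^2)$. We use \eqref{eq:Ubound} with $Kt=r^2$ and $\zeta=-e^{2i\varphi}$. Since $2\rho\le1$, it gives
\[
 |F(re^{i\varphi})|\le C\exp(Cr\sin^2\varphi).
\]
Let $\varepsilon>0$. The function $F(z)e^{i\varepsilon z}$ is of exponential type. It is bounded on $\R$, and on the rays with arguments $\varphi$ and $\pi-\varphi$ if $\varphi>0$ is small. These rays divide the upper half plane into three sectors of opening less than $\pi$. By the Phragm\'en--Lindel\"of theorem the function is bounded in the upper half plane, and hence bounded there by $\sup_\R|F|$. Let $\varepsilon\to0$. Since $F$ is even, it is bounded on $\C$. Thus $U$ is constant, and so is $Y$.

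\smallskip
\textit{Uniqueness in (b).}
Let $Y\in\W(\gamma)$ with $\gamma>\gamma_0$. Since $u(t,\cdot)=T_{t,r}u(r,\cdot)$, inequality \eqref{eq:T} for $r\in[t,t+1]$ gives $EY_t^2\le Ce^{-\gamma K^2t^\rho}$ for $t\ge2$. By \eqref{eq:Ubound} with $|\zeta|=1$, the order of $U$ is at most $\rho$.

Choose $\varphi\in(\frac\pi2,\varphi_0)$ with $\sin^2\varphi<\gamma$. Each of the rays with arguments $\pm\varphi$ contains a point $\zeta\ne0$ with $|\zeta+1|=\sin\varphi$. By \eqref{eq:Ubound}, $U$ tends to zero along both rays. They divide the plane into two sectors, of openings $2\varphi<\pi/\rho$ and $2\pi-2\varphi<\pi<\pi/\rho$. By the Phragm\'en--Lindel\"of theorem $U$ is bounded, so $U=0$.

\smallskip
\textit{Nonuniqueness in (b).}
The product $\Pi(z)=\prod_{n\ge1}(1+zn^{-1/\rho})$ has order $\rho$ and indicator $\pi\cos(\rho\varphi)/\sin\pi\rho$, $|\varphi|\le\pi$. In particular, for every $\delta>0$,
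\[
 \log|\Pi(z)|\le\frac\pi{\sin\pi\rho}\re z^\rho+\delta|z|^\rho+C_\delta,\qquad z\in\C;
\]
see \cite[Lectures 8 and 12]{Levin}. Take $b$ from Lemma \ref{lem:plane}, and let $U(z)=\Pi(Az)$, where $A>0$ satisfies $2\pi(AK)^\rho=bK^2\sin\pi\rho$. By \eqref{eq:Unorm}, the corresponding nonzero solution satisfies
\[
 EY_t^2\le C_\delta\,t^\rho\int_\C\exp\big(-K^2t^\rho(\Psi(\zeta)-\delta|\zeta|^\rho)\big)\,d^2\zeta
\]
for every $\delta>0$. The function $\Psi$ is at least $\gamma_0$ and grows quadratically. Given $\gamma<\gamma_0$, we can therefore choose $\delta$ so that $\gamma':=\min_\zeta(\Psi(\zeta)-\delta|\zeta|^\rho)>\gamma$. For $t\ge1$ the integral is then $O(e^{-\gamma'K^2t^\rho})$. Hence $Y\in\W(\gamma)$ and $EY_t^2\to0$.
\end{proof}

\begin{remark}
Part (a) depends on the restriction to functions of $(t,B_t)$. Let $\mu=0$ and $h(t)=\varepsilon t^{1-2H}$. The process $Y_t=\mathcal E(h\one_{[0,t]})\exp(-K\int_0^th)$ solves \eqref{eq:linear} with $Z=hY$. It satisfies $EY_t^2=\exp((C\varepsilon^2-2K\varepsilon/\rho)t^\rho)$, which tends to zero for small $\varepsilon>0$ and every $H$.
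\end{remark}

Our last example shows that Theorem \ref{thm:unique} is specific to scalar equations. A similar advantage of complex valued solutions is known for elliptic equations from the work of Meshkov \cite{Meshkov}.

\begin{example}[A system of two equations]
Let $Y$ and $Z$ take values in $\C=\R^2$, and read the first line of \eqref{eq:driver} with the Euclidean inner product. Put $k(t)=K/V'(t)$ and
\[
 g(t,x,y,z)=-ik'(t)\,x\,y-iKz,\qquad
 u(t,x)=\exp\Big(ik(t)x-\tfrac12\gamma_2K^2t^\rho\Big).
\]
The coefficient of $y$ is unbounded but purely imaginary, so \eqref{eq:driver} holds with $\mu=0$. Moreover,
\[
 \partial_tu+\tfrac12V'\partial_x^2u=\Big(ik'x-\frac{K^2}{V'}\Big)u=-g(t,x,u,\partial_xu).
\]
By Lemma \ref{lem:transfer}, applied to each coordinate, $Y_t=u(t,B_t)$ and $Z_t=ik(t)Y_t$ form a Markov solution, and
\[
 |Y_t|^2=e^{-\gamma_2K^2t^\rho}.
\]
So for systems uniqueness fails in $\W(\gamma)$ for every $\gamma<\gamma_2$. It does hold in $\W(\gamma_2)$: by It\^o's formula, $e_{\gamma_2}(t)E|Y_t-Y_t'|^2$ is nondecreasing for any two Markov solutions with the same driver. The estimate for $|Y|^2$ is thus exact for systems, and no argument that applies equally to systems can lower $\gamma_2$ to $\gamma_1$.
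\end{example}

\end{document}
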